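\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\eps}{\varepsilon}

\title{No query-efficient splitting criterion\\ has a polynomial-size guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
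Top-down decision tree induction with a higher-order splitting criterion reaches error $O(\opt_s)+\eps$ on every target $f:\bits^n\to\bits$ under the uniform distribution, where $\opt_s$ is the error of the best tree of size $s$. For fixed $\eps$, each split can be chosen with $\polylog(s)\log n$ queries to $f$. The resulting tree has size quasipolynomial in $s$. We prove that no criterion of comparable efficiency can make the size polynomial.

For every criterion that makes $q$ queries per split, where $\log s\le q\le 2^{(\log s)^c}$, there is a target on $\polylog(s)$ attributes with $\opt_s\le 1/q$ on which the tree must grow to size
\[ s^{(\log s)^{\Omega(1/\log\log q)}} \]
before its error drops below $\frac12-\frac1q$. The bound is unconditional and allows unlimited computation. It also holds for tolerant testing and reconstruction. In particular, for every constant $R\ge2$, telling functions close to size $s$ from functions far from size $s^R$ takes $2^{(\log s)^{\Omega(1/\log R)}}$ queries. The proof builds targets on which a small decision tree must act as the prover in an interactive proof.
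\end{abstract}

\section{Introduction}

Decision trees are usually built from the root down. At each node a \emph{splitting criterion} looks at a modest amount of data and picks the attribute to query next. The best tree, on the other hand, is a global object. This paper asks how much is necessarily lost by choosing splits from local information.

\paragraph{Universal guarantees.}
The impurity-based criteria of ID3, C4.5 and CART fail even on the parity of two attributes. Blanc, Gupta, Lange and Tan \cite{BGLT20} proposed splitting according to \emph{noisy influence}, which aggregates the correlations of the target with sets of attributes. Their goal was a guarantee of the following kind.
\begin{quote}
On every target and for every $s$, the heuristic reaches error comparable to $\opt_s$ at a size comparable to $s$. \hfill$(\diamondsuit)$
\end{quote}
Noisy influence achieves error $O(\opt_s)+\eps$ at quasipolynomial size. Blanc, Lange and Tan \cite{BLT22}, who also corrected a step in the original analysis, proved the size bound $s^{O((\log s)^2/\eps^3)}$. They showed that $\poly((\log s)/\eps)\log n$ queries per split suffice. This is exponentially less information than learning the tree requires, and it led to testing and reconstruction algorithms with polylogarithmic dependence on $s$.

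\paragraph{Can the size be polynomial?}
The question of polynomial size is raised in \cite{BGLT20} for subclasses of targets, and closing the gap between $\mathrm{quasipoly}(s)$ and $s$ is posed as an open direction in \cite{BLT22}. One might hope that a better criterion, using correlations of higher order, deeper lookahead, or simulated completions of the tree, attains $(\diamondsuit)$ at size $\poly(s)$.

\paragraph{Prior work: lower bounds for specific criteria.}
Known lower bounds for top-down induction exploit the formula that defines the criterion. Size $s^{\tilde\Omega(\log s)}$ is necessary for splitting on influence \cite{BLT20a}, and for impurity-based criteria on monotone targets \cite{BLT20b}. These results leave open what a different formula could do. For arbitrary query algorithms, the best published lower bound we know is $\Omega(\log s)$ queries for testing size-$s$ trees \cite{DLM07,BBM12}. That is below the query complexity of the criteria above.

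\subsection{Our contributions}

\begin{enumerate}
\item \emph{An impossibility result for all query-efficient criteria.} No criterion that makes $\polylog(s)$ queries per split achieves $(\diamondsuit)$ at polynomial size. This remains true when $\opt_s$ tends to zero and the goal is only error $0.49$.

\item \emph{A tradeoff between queries and size.} Size $s^R$ requires $2^{(\log s)^{\Omega(1/\log R)}}$ queries per split. The same bound holds for tolerant testers and reconstruction algorithms. Hence the polylogarithmic query complexity of \cite{BLT22} is incompatible with any polynomial size bound.

\item \emph{Decision trees as provers.} We construct functions that can be evaluated in many ways. The tree's choice of attributes serves as a message, and the values it then computes serve as random challenges. Attributes already queried can be reused later, provided that the messages form an accepting transcript of a certain game. Shallow trees thus correspond to winning strategies, and exponentially many queries are needed to tell whether a winning strategy exists.
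\end{enumerate}

\subsection{Formal statements of our model and main result}

\paragraph{Feature space and distributional assumptions.}
Targets are functions $f:\bits^n\to\bits$ and inputs are uniform. The error of a tree $T$ is $\Pr[T(x)\ne f(x)]$. Its size is its number of leaves, and $\opt_s(f)$ is the least error of a tree of size at most $s$. Logarithms are to base~$2$.

\paragraph{Notation and terminology.}
A node $v$ is specified by the sequence of attributes and values on the path to it. It determines a subcube, and $f_v$ is the restriction of $f$ to that subcube.

\begin{definition}[Splitting criterion]
A \emph{$q$-query splitting criterion} receives $n$, $s$, a node $v$, and a random string $\omega$ shared by all nodes. It makes at most $q$ adaptive queries to $f$ and returns an attribute that is not on the path to $v$. Its running time is unrestricted. Given $f$ and $\omega$, a tree \emph{follows} the criterion if each internal node queries the attribute returned for that node.

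The criterion is \emph{sample-based} if its queries at $v$ are chosen nonadaptively, it uses independent randomness at different nodes, and each query at $v$ is uniformly distributed in the subcube of $v$. Queries at the same node may be correlated.
\end{definition}

The order of growth, the stopping rule, any pruning, and the leaf labels are unrestricted. They may depend on all of $f$.

\begin{theorem}[Main result]\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $s$ and all integers $q$ with $\log s\le q\le 2^{(\log s)^c}$. Let
\[ S=s^{(\log s)^{c/\log\log q}}. \]
There is an $n\le\polylog(s)$ such that every $q$-query splitting criterion has a target $f:\bits^n\to\bits$ with these properties:
\begin{enumerate}
\item $\opt_s(f)\le 1/q$;
\item with probability at least $1-1/q$ over $\omega$, every tree of size at most $S$ that follows the criterion has error at least $\frac12-\frac1q$.
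\end{enumerate}
If the criterion is sample-based, $f$ can be chosen with $\opt_s(f)=0$.
\end{theorem}

For $q=\polylog(s)$, and even for $q=2^{\poly(\log\log s)}$, the size is $s^{(\log s)^{\Omega(1/\log\log\log s)}}$. For a constant $R\ge2$ and $q=\lfloor 2^{(\log s)^{c/\log R}}\rfloor$, it is at least $s^R$. The proof gives two further consequences.

\begin{corollary}[Testing and reconstruction]\label{cor:test}
Let $s,q,S,n$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item No $q$-query algorithm distinguishes $\opt_s(f)\le\frac1q$ from $\opt_S(f)\ge\frac12-\frac1q$ with success probability greater than $\frac12$.
\item Suppose an algorithm provides, for every $f$ and random string $\omega$, query access to a tree $T_{f,\omega}$ of size at most $S$, using $q$ queries to $f$ per evaluation. Then for some $f$ with $\opt_s(f)\le\frac1q$, the expected error of $T_{f,\omega}$ is at least $\frac12-\frac1q$.
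\end{enumerate}
\end{corollary}

\begin{remark}[Scope of the model]
When $n=\polylog(s)$, purity gains, influences and noisy influences can all be estimated to accuracy $1/\polylog(s)$ by sample-based criteria with $\polylog(s)$ queries. Looking $j$ levels ahead costs $2^{O(j)}\polylog(s)$ queries. Some limit on queries is needed for any such theorem, since $O(s\log n)$ examples and unlimited time suffice to find a size-$s$ tree of error $\opt_s+0.01$.
\end{remark}

\subsection{Other related work}

Blanc, Lange, Qiao and Tan \cite{BLQT21} find a near-optimal size-$s$ tree in time $\poly(n)s^{O(\log\log s)}$ for fixed $\eps$. Bshouty and Haddad-Zaknoon \cite{BH21} test size $s$ against size $s^{O(\log s)}$ with $\poly(s)$ queries. Koch, Strassle and Tan \cite{KST23a,KST23b} prove lower bounds on the running time of learning and testing trees. Their bounds rest on complexity assumptions and use distributions chosen by the reduction.

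Our proof draws on several known ideas. The game in Section~\ref{sec:game} is modeled on the sumcheck protocol \cite{LFKN92} and on query lower bounds for polynomial summation \cite{JKRS09,AW09}. Making each message encode the whole history is a device from probabilistically checkable debates \cite{CFLS97}. Vertex cover was encoded in decision trees, in a different way, in \cite{KST23b}. Amplifying a gap by self-composition goes back to \cite{HJLT96}, and composition theorems for inner functions with tiny advantage appear in \cite{AGJ17}.

\section{Preliminaries}

We identify $\bits$ with $\{0,1\}$ when convenient. Trees never repeat a query along a path. Let $\err_D(f)$ be the least error of a tree of depth at most $D$, and let
\[ \adv_D(f)=1-2\,\err_D(f)=\max_{T:\ \mathrm{depth}(T)\le D}\ \E_{\ell\sim T}\big|\E f_\ell\big|, \]
where $\ell\sim T$ is the leaf reached by a uniform input. Splitting a leaf never decreases $\E_\ell|\E f_\ell|$. Truncating a tree of size $S$ at depth $\Delta$ changes it on at most an $S2^{-\Delta}$ fraction of inputs. A function is \emph{balanced} if its mean is zero.

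We use one substantial external result, the existence of PCPs of proximity.

\begin{theorem}[\cite{BGHSV06,DR06,Din07}]\label{thm:pcpp}
There is a constant $\kappa\in(0,1)$ with the following property. For every Boolean circuit $\Psi(x)$ there is a 3-CNF $\varphi(x,y)$, of size polynomial in that of $\Psi$, such that:
\begin{enumerate}
\item if $\Psi$ accepts $x$, then $\varphi(x,y)$ is satisfied for some $y$;
\item if $x$ differs from every accepted input in at least a $1/32$ fraction of its bits, then for every $y$, at least a $\kappa$ fraction of the clauses of $\varphi(x,y)$ are violated.
\end{enumerate}
\end{theorem}

Each clause has exactly three literals, with repetition allowed. We may assume that every variable occurs in $\varphi$. To arrange this, replicate the clauses until they outnumber the variables, add a tautological clause for each variable, and halve $\kappa$.

In Sections~\ref{sec:game}--\ref{sec:tree}, $k$ is a sufficiently large integer, $H=2k$, and $\F$ is the field with $2^{2k}$ elements.

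\section{A game whose winner cannot be found by sampling}\label{sec:game}

The game has $H$ rounds. In round $t$ the prover sends a message $\mu_t\in\F^k$ and then receives a challenge $r_t\in\F$. Given $b\in\F$, define an array $Z=Z(b,\mu,r)$, with rows $0,\dots,H$ and columns $0,\dots,k$, as follows. Set $Z_{t,0}=b$ for all $t$, set $Z_{0,j}=0$ for $j\ge1$, and for $t,j\ge1$ set
\begin{equation}\label{eq:array}
Z_{t,j}=\mu_{t,j}+\sum_{u=0}^{t-1}r_t^{\,u+1}Z_{u,j-1}.
\end{equation}
Row $t$ depends only on $b$, $\mu_{\le t}$ and $r_{\le t}$. For fixed $r$, the array is linear in $(b,\mu)$. Let
\[ \Out(b,\mu,r)=(Z_{1,k},\dots,Z_{H,k}). \]

A \emph{strategy} $a$ maps each sequence of fewer than $H$ challenges to a message. Write $a[r]$ for the message sequence whose $t$-th entry is $a(r_{<t})$. For $b\in\{0,1\}$ define the \emph{table}
\[ Y_{b,a}:\F^H\to\F^H,\qquad Y_{b,a}(r)=\Out(b,a[r],r). \]
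Given a table $Y$, call $\mu$ \emph{winning for $r$} if $\Out(0,\mu,r)=Y(r)$.

For the table $Y_{0,a}$, the strategy $a$ always wins. We first show that the two kinds of table look the same, and then that $Y_{1,a}$ is very hard to win.

\begin{lemma}[The table hides $b$]\label{lem:hide}
Let $a$ be a uniformly random strategy. The view of an algorithm that makes fewer than $2^k$ adaptive lookups in $Y_{b,a}$ has the same distribution for $b=0$ and $b=1$.
\end{lemma}

\begin{proof}
The probability of a given sequence of lookups and answers is determined by the distribution of the table on those lookups. So it suffices to compare the two distributions on a fixed nonempty set $\mathcal R\subseteq\F^H$ with $|\mathcal R|<2^k$. We will find a strategy $e$ such that
\begin{equation}\label{eq:kill}
\Out(1,e[r],r)=0\qquad\text{for all }r\in\mathcal R.
\end{equation}
By linearity, $Y_{1,a+e}$ then agrees with $Y_{0,a}$ on $\mathcal R$. As $a+e$ is uniform, the lemma follows.

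Consider the tree of prefixes of $\mathcal R$. At each internal node, mark one child with the largest number of leaves below it. Moving to an unmarked child at least halves the number of leaves. Hence each root-to-leaf path contains at most $k-1$ unmarked children.

Define $e$ on this tree from the root down, and set it to zero elsewhere. At a node $r_{<t}$, rows $0,\dots,t-1$ of $Z(1,e[r],r)$ are already determined. Choose the message $e(r_{<t})$ so that $Z_{t,1}=\dots=Z_{t,k}=0$ when $r_t$ leads to the marked child. By \eqref{eq:array} there is exactly one such message.

Let $J$ be the last column with a nonzero entry in rows $0,\dots,t-1$. For $j>J+1$ the sum in \eqref{eq:array} vanishes for every $r_t$. Therefore $e(r_{<t})_j=0$, and $Z_{t,j}=0$ at every child. So $J$ is unchanged on moving to the marked child, and it grows by at most one on moving to any other child. It starts at $0$, so it never reaches $k$. This proves \eqref{eq:kill}.
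\end{proof}

Now fix $a$ and consider the table $Y_{1,a}$. We allow the prover to revise its past. In round $t$ it announces a whole prefix $\nu^t\in(\F^k)^t$, which need not extend its earlier announcements.

For $\nu\in(\F^k)^t$, consider rows $0,\dots,t$ of the array with parameters $(1,\ a[r]_{\le t}-\nu,\ r_{\le t})$. Call $r_t$ \emph{lucky for $(\nu,r_{<t})$} if there is a $j\in[k]$ such that column $j-1$ has a nonzero entry in some row before $t$, but entry $(t,j)$ is zero.

\begin{lemma}[Most announcements must be retracted]\label{lem:sound}
For each $(\nu,r_{<t})$, at most $kH$ values of $r_t$ are lucky. Suppose that for every $t\in[H]$, the challenge $r_t$ is not lucky for $(\nu^t,r_{<t})$. Then every $\mu$ that is winning for $r$ under $Y_{1,a}$ satisfies $\mu_{\le t}=\nu^t$ for fewer than $k$ values of $t$.
\end{lemma}

\begin{proof}
Fix $\nu$ and $r_{<t}$. This fixes $a[r]_{\le t}$ and all rows before $t$. If column $j-1$ has a nonzero entry in these rows, then by \eqref{eq:array} entry $(t,j)$ is a nonconstant polynomial in $r_t$ of degree at most $H$. Counting roots for each $j$ gives the first claim.

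If $\mu$ is winning, then by linearity column $k$ of $Z=Z(1,a[r]-\mu,r)$ is zero. Suppose that $\mu_{\le t}=\nu^t$ at times $t_1<\dots<t_k$. Put $t_0=0$, so that $Z_{t_0,0}=1$. If $Z_{t_{j-1},j-1}\ne0$, then $Z_{t_j,j}\ne0$, because $r_{t_j}$ is not lucky. By induction $Z_{t_k,k}\ne0$, a contradiction.
\end{proof}

\section{The game as an online vertex cover problem}\label{sec:cover}

We next turn announcements into purchases of vertices. Retractions will then cost extra vertices.

\paragraph{The formula.}
Fix an injective $\F_2$-linear code $\Enc:\F^{kH}\to\{0,1\}^L$ with $L\le\poly(k)$ and distance at least $L/4$. Such a code exists by the Gilbert--Varshamov bound. Shorter arguments are padded with zeros.

Let $\Psi$ be a circuit whose input consists of $2H$ words $X_1,\dots,X_H,V_1,\dots,V_H\in\{0,1\}^L$. It accepts if and only if there are $\mu$ and $r$ such that
\[ X_t=\Enc(\mu_{\le t})\quad\text{and}\quad V_t=\Enc\big(r,\Out(0,\mu,r)\big)\qquad\text{for all }t\in[H]. \]
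The only candidates for $\mu$ and $r$ are found from $X_H$ and $V_1$ by linear algebra, so $\Psi$ has size $\poly(k)$. Let $\varphi$ be the formula given by Theorem~\ref{thm:pcpp}, and let $m\le\poly(k)$ be its number of clauses. Neither $\Psi$ nor $\varphi$ depends on the table.

\paragraph{The graph.}
We use a version of the textbook reduction to vertex cover. For each of the $3m$ literal occurrences $o$ in $\varphi$, create vertices $o^0$, $o^1$ and $o^\triangle$. Let $U$ be the set of all these vertices. The two \emph{sides} of a variable $x$ are
\[ U_x^\beta=\{o^\beta: o\text{ is an occurrence of }x\},\qquad\beta\in\{0,1\}. \]
There are three kinds of edges:
\begin{itemize}
\item a complete bipartite graph between $U_x^0$ and $U_x^1$, for each variable $x$;
\item a triangle on the three vertices $o^\triangle$ of each clause;
\item an edge from $o^\triangle$ to $o^\beta$, where $\beta$ is the value that makes the literal $o$ true.
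\end{itemize}
Put $K=5m$. A set of vertices \emph{contains} a partial assignment $\alpha$ if it includes $U_x^{\alpha(x)}$ for every assigned variable $x$. Any cover of the bipartite graph of $x$ includes one of its two sides.

\begin{fact}\label{fact:vc}
Every satisfying assignment of $\varphi$ is contained in a vertex cover of size $K$. A vertex cover that contains a full assignment violating $j$ clauses has size at least $K+j$.
\end{fact}

\begin{proof}
The sides chosen by an assignment have $3m$ vertices in total, and each triangle needs two vertices. For a satisfied clause two suffice: omit the vertex $o^\triangle$ of a true literal. For a violated clause, either all three triangle vertices are used, or some $o^\triangle$ is omitted. In the latter case its neighbor $o^\beta$, which lies outside the chosen sides, must be used. These additional vertices are distinct for distinct clauses.
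\end{proof}

\paragraph{The rounds.}
For $t\in[H]$, let $E_t$ be the union of the bipartite graphs of the variables in the word $X_t$. This set is nonempty. A cover of $E_t$ contains an assignment to $X_t$, and we choose one by a fixed rule. The \emph{announcement} of the cover is the $\nu\in(\F^k)^t$ whose encoding is nearest to this assignment, with ties broken by a fixed rule.

Given a table $Y$ and challenges $r$, let $E_*(r)$ consist of all edges of the graph, together with a loop at each vertex of the sides chosen by the assignment
\begin{equation}\label{eq:V}
V_1=\dots=V_H=\Enc(r,Y(r)).
\end{equation}
Thus $E_t\subseteq E_*(r)$, and every cover of $E_*(r)$ contains the assignment \eqref{eq:V}.

Fix a constant $\eta>0$ with $1/\eta$ an integer and $20\eta\le\kappa/5$. In particular $\eta\le1/100$.

\begin{lemma}[A gap in the cost of online covers]\label{lem:cover}
Let $a$ be any strategy.
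\begin{enumerate}
\item Suppose $Y=Y_{0,a}$. There are covers $C_t$ of $E_t$, each depending only on $r_{<t}$, and a cover $C\supseteq C_1\cup\dots\cup C_H$ of $E_*(r)$ with $|C|=K$.
\item Suppose $Y=Y_{1,a}$. Let $C_t$ be covers of $E_t$ with announcements $\nu^t$, and suppose that no $r_t$ is lucky for $(\nu^t,r_{<t})$. Then every cover $C\supseteq C_1\cup\dots\cup C_H$ of $E_*(r)$ has $|C|\ge(1+20\eta)K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $C_t$ consist of the sides chosen by $X_t=\Enc(a[r]_{\le t})$. These words and \eqref{eq:V} form an input that $\Psi$ accepts. Extend it to a satisfying assignment of $\varphi$ and apply Fact~\ref{fact:vc}.

For the second part, $C$ contains a full assignment in which each $X_t$ is the word chosen from $C_t$ and the words $V_t$ are given by \eqref{eq:V}. We claim that its input part $(X,V)$ is at relative distance at least $1/32$ from every accepted input $(X',V')$.

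If $V'\ne V$, then each of the $H$ words $V'_t$ differs from $V_t$ in at least $L/4$ positions. The relative distance is then at least $1/8$.

If $V'=V$, then $X'_t=\Enc(\mu_{\le t})$ for some $\mu$ that is winning for $r$. By Lemma~\ref{lem:sound}, $\mu_{\le t}\ne\nu^t$ for more than $H-k=k$ values of $t$. For each such $t$, the word $X_t$ is at least as close to $\Enc(\nu^t)$ as to the different codeword $X'_t$. So it differs from $X'_t$ in at least $L/8$ positions. The relative distance is at least $(kL/8)/(2HL)=1/32$.

The assignment therefore violates at least $\kappa m$ clauses. By Fact~\ref{fact:vc}, $|C|\ge(1+\kappa/5)K$.
\end{proof}

\section{Every shallow tree plays the game}\label{sec:tree}

The goal of this section is a constant-factor gap in depth.

\begin{proposition}\label{prop:base}
There is an integer constant $A$ such that the following holds for all large $k$. There are integers $k\le D\le n_0\le k^A$ and $D'\ge(1+7\eta)D$, and for each table $Y$ a balanced function $g_Y$ on $n_0$ bits, that can be evaluated with one lookup in $Y$. For every strategy $a$,
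\[ \err_D(g_{Y_{0,a}})\le2^{-k}\qquad\text{and}\qquad\adv_{D'}(g_{Y_{1,a}})\le2^{-k}. \]
\end{proposition}

\paragraph{The function.}
Let $B=3K/\eta$. The input of $g_Y$ consists of a bit $x_0$ and $N$ disjoint \emph{copies}. Copy $i$ contains:
\begin{itemize}
\item for each vertex $u\in U$, a \emph{block} of $w$ bits;
\item for each $t\in[H+1]$, a list of $B$ elements of $\F$, each written as $2k$ bits. Their sum $z_{i,t}$ is called a \emph{mask}.
\end{itemize}
Copy $i$ \emph{fails} an edge set $E$ if, for some edge of $E$, every bit in the blocks of its endpoints is zero. Define
\[ r_t=\sum_{i\text{ fails }E_t}z_{i,t}\quad(t\in[H]),\qquad
g_Y=x_0\oplus\Big(\text{the first bit of}\sum_{i\text{ fails }E_*(r)}z_{i,H+1}\Big). \]
The bit $x_0$ makes $g_Y$ balanced. The table enters only through $Y(r)$.

To learn $r_t$, a tree must identify the few copies that fail $E_t$. The cheap way to rule out a copy is to find a $1$ in each block of a vertex cover. The tree may choose the cover, but in nearly all copies it must do so before it learns $r_t$.

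\paragraph{Parameters.}
A copy has $M=|U|w+2k(H+1)B$ bits. Let $w$ be the least positive integer with $2^w\ge2M/\eta$, so that $2^w\le\poly(k)$. Set
\[ \theta=2k\cdot4^w,\qquad N=\frac{(H+1)\theta}{\eta},\qquad D=2(1+2\eta)KN,\qquad D'=2(1+10\eta)KN. \]
Then $n_0=NM+1\le\poly(k)$. Also $k\le D\le n_0$ and $(1+7\eta)D\le D'\le3KN$. The next two lemmas complete the proof of Proposition~\ref{prop:base}.

\begin{lemma}
If $Y=Y_{0,a}$, then $\err_D(g_Y)\le2^{-k}$.
\end{lemma}

\begin{proof}
To \emph{probe} a block, read its bits until a $1$ appears. If the block turns out to be all zero, read its entire copy.

In round $t\in[H]$ the tree knows $r_{<t}$. In every copy not yet read entirely, it probes the blocks of the cover $C_t$ from Lemma~\ref{lem:cover}(1). Afterwards each copy is either entirely known or known not to fail $E_t$. Hence $r_t$ is determined. After round $H$, the tree probes the remaining blocks of $C$ in the same way and reads $x_0$. This determines $g_Y$.

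There are at most $KN$ probes, and each is made on an unread block. Their total length is stochastically dominated by the number of fair coin tosses needed to see $KN$ heads. By Hoeffding's inequality, it exceeds $2(1+\eta)KN$ with probability at most $\exp(-\eta^2KN/2)$.

The number of all-zero blocks found is dominated by a binomial variable with mean $KN2^{-w}$. It exceeds twice this mean with probability at most $\exp(-KN2^{-w}/3)$.

For large $k$ these two probabilities sum to at most $2^{-k}$. Outside the two events, the number of queries is at most
\[ 2(1+\eta)KN+2KN2^{-w}M+1\le D. \]
Truncating the tree at depth $D$ proves the lemma.
\end{proof}

\begin{lemma}
If $Y=Y_{1,a}$, then $\adv_{D'}(g_Y)\le2^{-k}$.
\end{lemma}

\begin{proof}
Fix a tree $T$ of depth at most $D'$. It may interleave rounds and copies arbitrarily. For a node $v$, let $C^i(v)\subseteq U$ be the set of vertices whose block in copy $i$ has revealed a $1$.

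Call copy $i$ \emph{heavy} at $v$ if at least $B$ of its bits have been queried. At most $D'/B\le\eta N$ copies are heavy at any node. In a copy that is not heavy, every mask has a completely unread summand. Call copy $i$ \emph{open for $E$} at $v$ if it is not heavy and $C^i(v)$ does not cover $E$.

An open copy has an edge whose blocks have revealed only zeros. Conditioned on reaching $v$, it therefore fails $E$ with probability at least $4^{-w}$, independently of the other copies. Since $(1-4^{-w})^\theta\le e^{-2k}$, we have:
\begin{quote}
If at least $\theta$ copies are open for a fixed edge set $E$ at $v$, then conditioned on reaching $v$, one of them fails $E$ with probability at least $1-e^{-2k}$. \hfill$(\star)$
\end{quote}

\emph{Announcements precede challenges.}
Fix $t\in[H]$. At the root all $N$ copies are open for $E_t$. Each query closes at most one copy, and no copy reopens. Let $v_t$ be the first node on the computation path at which exactly $\theta$ copies are open for $E_t$, if there is such a node. For each $i$ such that $C^i(v_t)$ covers $E_t$, let $\nu^{i,t}$ be the announcement of this cover. Let $\mathcal L_t$ be the event that $v_t$ exists and $r_t$ is lucky for $(\nu^{i,t},r_{<t})$ for some such $i$.

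Condition on $v_t$, on all blocks, and on all summands of masks with index other than $t$. This fixes $r_{<t}$ and every $\nu^{i,t}$. If a copy that is open at $v_t$ fails $E_t$, then an unread summand of its mask makes $r_t$ uniform in $\F$. By $(\star)$ and Lemma~\ref{lem:sound},
\begin{equation}\label{eq:lucky}
\Pr[\mathcal L_t]\le e^{-2k}+NkH\,2^{-2k}.
\end{equation}

We now consider two cases for a leaf $\ell$ of $T$.

\medskip\noindent\textbf{Case 1: some $v_t$ does not exist on the path to $\ell$.}
More than $\theta$ copies are open for $E_t$ at $\ell$. Conditioned on $\ell$, one of them, say copy $i$, fails $E_t$ except with probability $e^{-2k}$. This event depends only on the blocks. When it occurs, copy $i$ fails $E_*(r)$ whatever $r$ is, and an unread summand of $z_{i,H+1}$ makes $g_Y$ unbiased. Hence $|\E(g_Y)_\ell|\le e^{-2k}$.

\medskip\noindent\textbf{Case 2: all of $v_1,\dots,v_H$ exist.}
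Call a copy \emph{exceptional} if it is heavy at $\ell$, or if it is open for $E_t$ at $v_t$ for some $t$. There are at most $\eta N+H\theta$ exceptional copies. Call the other copies \emph{ordinary}. For an ordinary copy $i$, the set $C^i(v_t)$ covers $E_t$ for every $t$. In particular, the copy fails none of $E_1,\dots,E_H$.

Refine $\ell$ by reading every bit of the exceptional copies. On each resulting leaf $\ell'$ the vector $r$ is constant, so $E_*(r)$ is a fixed edge set. If at least $\theta$ ordinary copies are open for $E_*(r)$, then $|\E(g_Y)_{\ell'}|\le e^{-2k}$, as in Case~1. Otherwise call $\ell'$ \emph{successful}.

At a successful leaf, the number of ordinary copies $i$ for which $C^i(\ell)$ covers $E_*(r)$ is at least
\[ N-\eta N-(H+1)\theta=(1-2\eta)N. \]
Suppose also that no $\mathcal L_t$ occurs. Apply Lemma~\ref{lem:cover}(2) to each such copy, with $C_t=C^i(v_t)$ and $C=C^i(\ell)$. It gives $|C^i(\ell)|\ge(1+20\eta)K$. So the number of ones seen on the path to $\ell$ in the original tree is at least
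\[ (1-2\eta)(1+20\eta)KN\ge(1+16\eta)KN=\tfrac12D'+6\eta KN. \]
That path reads at most $D'\le3KN$ fresh uniform bits. By Hoeffding's inequality, it sees this many ones with probability at most $\exp(-24\eta^2KN)$.

\medskip
Refinement cannot decrease the expected absolute bias. Combining the two cases with \eqref{eq:lucky} gives
\[ \E_{\ell\sim T}\big|\E(g_Y)_\ell\big|\le e^{-2k}+H\big(e^{-2k}+NkH2^{-2k}\big)+e^{-24\eta^2KN}. \]
Since $k^2\le N\le\poly(k)$, this is at most $2^{-k}$ for large $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:main} and Corollary~\ref{cor:test} both come from a statement about arbitrary query algorithms.

\begin{theorem}\label{thm:general}
There is a constant $c_1>0$ such that the following holds for all sufficiently large $s$ and all $Q$ with $\log s\le Q\le2^{(\log s)^{c_1}}$. There are integers
\[ n\le(\log s)^A\qquad\text{and}\qquad\Delta\ge(\log s)^{1+c_1/\log\log Q}+\log Q, \]
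and distributions $\mathcal D_0,\mathcal D_1$ on functions $\bits^n\to\bits$, such that:
\begin{enumerate}
\item every $f$ in the support of $\mathcal D_0$ has $\opt_s(f)\le Q^{-2}$;
\item every $f$ in the support of $\mathcal D_1$ has $\adv_\Delta(f)\le Q^{-2}$;
\item the view of any $Q$-query algorithm has the same distribution under $\mathcal D_0$ and $\mathcal D_1$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:test} assuming Theorem~\ref{thm:general}}

Take $c=c_1/2$ and $Q=q^{A+6}$. For large $s$, Theorem~\ref{thm:general} applies to $Q$, and $\log\log Q\le2\log\log q$. Hence $\Delta\ge\log S+\log Q$. Truncating a tree of size $S$ at depth $\Delta$ therefore changes it on at most a $1/Q$ fraction of inputs. Also $\Delta<n\le q^A$, where the first inequality follows from item~2.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Upsilon_{f,\omega}$ be the complete tree of depth $\Delta$ that follows the criterion. Consider the following algorithm. It draws $\omega$, walks to a random leaf $\ell$ of $\Upsilon_{f,\omega}$, draws independent uniform points $x,x'$ from the subcube of $\ell$, and outputs $f(x)f(x')$. It makes at most $\Delta q+2\le Q$ queries. Its expected output is
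\[ P(f)=\E_\omega\,\E_{\ell\sim\Upsilon_{f,\omega}}(\E f_\ell)^2. \]
On the support of $\mathcal D_1$ we have $P(f)\le\adv_\Delta(f)\le Q^{-2}$. By item~3, some $f$ in the support of $\mathcal D_0$ also has $P(f)\le Q^{-2}$. This $f$ satisfies $\opt_s(f)\le Q^{-2}$.

If the criterion is sample-based, each query that the algorithm makes to $f$ is uniformly distributed on $\bits^n$. Let $f^\star$ be a size-$s$ tree within distance $Q^{-2}$ of $f$. With the same randomness, the runs on $f$ and $f^\star$ agree except with probability $1/Q$. So $P(f^\star)\le3/Q$, and we replace $f$ by $f^\star$.

In either case, Cauchy--Schwarz gives $\E_\omega\E_\ell|\E f_\ell|\le\sqrt{3/Q}\le q^{-3}$. By Markov's inequality, $\E_\ell|\E f_\ell|\le q^{-2}$ with probability at least $1-1/q$ over $\omega$. Fix such an $\omega$, and let $T$ be any tree of size at most $S$ that follows the criterion. Its truncation at depth $\Delta$ is constant on each leaf of $\Upsilon_{f,\omega}$. The error of $T$ is therefore at least
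\[ \frac12-\frac1{2q^2}-\frac1Q\ge\frac12-\frac1q.\qedhere \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
By truncation, every $f$ in the support of $\mathcal D_1$ has $\opt_S(f)\ge\frac12-\frac2Q\ge\frac12-\frac1q$. The first part now follows from items~1 and~3.

For the second part, draw $\omega$ and a uniform $x$, and check whether $T_{f,\omega}(x)\ne f(x)$. This takes $q+1\le Q$ queries. Under $\mathcal D_1$ a disagreement has probability at least $\frac12-\frac1q$. The same is then true under $\mathcal D_0$, and hence for some $f$ in its support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We amplify the gap in Proposition~\ref{prop:base} by composition. For $F$ on $p$ bits, let $F\circ g$ denote $F(g(x^1),\dots,g(x^p))$, where $x^1,\dots,x^p$ are disjoint groups of attributes.

\begin{lemma}\label{lem:compose}
If $F$ has $p$ inputs and $g$ is balanced, then for all positive integers $D_1,D_2$,
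\begin{align*}
\err_{D_1D_2}(F\circ g)&\le\err_{D_1}(F)+p\cdot\err_{D_2}(g),\\
\adv_{D_1D_2}(F\circ g)&\le\adv_{D_1}(F)+p\cdot\adv_{D_2}(g).
\end{align*}
\end{lemma}

\begin{proof}
The values $g(x^i)$ are independent and uniform. The first inequality follows by composing optimal trees and taking a union bound.

For the second, let $T$ have depth at most $D_1D_2$, and draw $y\in\bits^p$ uniformly. Queries of $T$ to group $i$ can be answered in two ways.
\begin{itemize}
\item The \emph{true} process answers according to a uniform point of $g^{-1}(y_i)$.
\item The \emph{lazy} process answers its first $D_2$ queries with uniform bits. After that it uses a uniform point of $g^{-1}(y_i)$ consistent with these answers. If there is none, it answers arbitrarily.
\end{itemize}
We track the expectation of the output of $T$ times $F(y)$. When all processes are true, this is the correlation of $T$ with $F\circ g$.

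Make the processes lazy one at a time. When changing process $i$, fix the other coordinates of $y$ and the randomness of the other processes. The first $D_2$ queries to group $i$ then follow a fixed tree of depth at most $D_2$. Let $\ell$ be the leaf reached in that tree. The pair $(\ell,y_i)$ has probability $2^{-|\ell|}(1+y_i\E g_\ell)/2$ under the true process and $2^{-|\ell|}/2$ under the lazy one, where $|\ell|$ is the depth of $\ell$. Given a pair that is possible under both, the rest of the experiment has the same distribution. So the expectation changes by at most $\E_\ell|\E g_\ell|\le\adv_{D_2}(g)$.

When all processes are lazy, $y_i$ is consulted only if group $i$ receives more than $D_2$ queries. This happens for at most $D_1$ groups. The output of $T$ is then computed from $y$ by a randomized tree of depth at most $D_1$, so the expectation is at most $\adv_{D_1}(F)$.
\end{proof}

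\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $d=\lfloor\log s\rfloor$ and $k=\lceil(A+2)\log Q\rceil$. Take $D,D',n_0$ from Proposition~\ref{prop:base}. We will choose $c_1\le1/(3A)$, so that $D^2\le k^{2A}\le d$ for large $s$. Let $h\ge1$ be the largest integer with $D^{h+1}\le d$, and let $p=\lfloor d/D^h\rfloor\ge D$.

For a table $Y$, define
\[ f_Y=\mathrm{Parity}_p\circ\underbrace{g_Y\circ\dots\circ g_Y}_{h\text{ times}}. \]
Let $\mathcal D_b$ be the distribution of $f_{Y_{b,a}}$ for a uniformly random strategy $a$. Since $n_0\le k^A\le D^A$, the number of attributes is
\[ n=p\,n_0^h\le(pD^h)^A\le d^A\le Q^A. \]
In particular $2^k\ge nQ^2$.

An evaluation of $f_Y$ uses $p(1+n_0+\dots+n_0^{h-1})\le n$ evaluations of $g_Y$. So $Q$ queries to $f_Y$ can be simulated with fewer than $2^k$ table lookups. Lemma~\ref{lem:hide} gives item~3.

A composition of balanced functions is balanced. Parity on $p$ bits has $\err_p=0$ and $\adv_{p-1}=0$. Put $\Delta=(p-1)(D')^h$. Proposition~\ref{prop:base} and repeated use of Lemma~\ref{lem:compose} give
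\[ \err_{pD^h}(f_{Y_{0,a}})\le n2^{-k}\le Q^{-2},\qquad\adv_\Delta(f_{Y_{1,a}})\le n2^{-k}\le Q^{-2}. \]
A tree of depth $pD^h\le\log s$ has size at most $s$. This proves items~1 and~2.

It remains to bound $\Delta$. We have $p-1\ge(1-2/D)\,d/D^h$. As $s\to\infty$, we also have $D\to\infty$ and $\log Q=o(\log s)$. Since $h\ge1$, for large $s$,
\[ \Delta\ge\Big(1-\frac2D\Big)(1+7\eta)^h\,d\ge(1+6\eta)^h\log s+\log Q. \]
By the choice of $h$,
\[ 3h\ge h+2>\frac{\log d}{\log D}\ge\frac{\log d}{A\log k}. \]
Finally, $\log k=O(\log\log Q)$. Hence $(1+6\eta)^h\ge(\log s)^{c_1/\log\log Q}$ for a sufficiently small constant $c_1>0$.
\end{proof}

\section{Conclusion and discussion}

Higher-order splitting criteria give top-down induction a guarantee on every target, at superpolynomial size. We have shown that superpolynomial size is unavoidable for every criterion of comparable query complexity. On our targets the right attribute to query is determined by a winning strategy in a game, and deciding whether such a strategy exists takes a number of queries exponential in the number of rounds.

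The lower bound does not match the known upper bounds. We close with three questions.

\begin{enumerate}
\item \emph{What is the optimal size?} With $\polylog(s)$ queries per split, our bound is $s^{(\log s)^\gamma}$ with $\gamma=\Omega(1/\log\log\log s)$, while the known algorithms have constant $\gamma$. The loss comes from composition, where each level gains a constant factor in the gap and costs a factor $\polylog(q)$ in depth. Can the lower bound be raised to a constant $\gamma$, or does some criterion achieve $\gamma=o(1)$?

\item \emph{Exactly realizable targets?} We obtain $\opt_s=0$ only for sample-based criteria. An adaptive algorithm can search for the rare inputs on which our shallow tree errs. Does the theorem hold with $\opt_s=0$ for all criteria?

\item \emph{Restricted targets?} A polynomial-size guarantee with few queries per split must restrict the target. Our hard functions use parities and large random tables. Is such a guarantee possible for monotone targets?
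\end{enumerate}

\begin{thebibliography}{BGHSV06}
\small
\bibitem[AW09]{AW09} S.~Aaronson and A.~Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory}, 2009.
\bibitem[AGJ+17]{AGJ17} A.~Anshu, D.~Gavinsky, R.~Jain, S.~Kundu, T.~Lee, P.~Mukhopadhyay, M.~Santha and S.~Sanyal. A composition theorem for randomized query complexity. \emph{FSTTCS}, 2017.
\bibitem[BGHSV06]{BGHSV06} E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan and S.~Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 2006.
\bibitem[BBM12]{BBM12} E.~Blais, J.~Brody and K.~Matulef. Property testing lower bounds via communication complexity. \emph{Comput. Complexity}, 2012.
\bibitem[BGLT20]{BGLT20} G.~Blanc, N.~Gupta, J.~Lange and L.-Y.~Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. \emph{NeurIPS}, 2020. arXiv:2010.08633.
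\bibitem[BLQT21]{BLQT21} G.~Blanc, J.~Lange, M.~Qiao and L.-Y.~Tan. Properly learning decision trees in almost polynomial time. \emph{FOCS}, 2021. arXiv:2109.00637.
\bibitem[BLT20a]{BLT20a} G.~Blanc, J.~Lange and L.-Y.~Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. \emph{ITCS}, 2020. arXiv:1911.07375.
\bibitem[BLT20b]{BLT20b} G.~Blanc, J.~Lange and L.-Y.~Tan. Provable guarantees for decision tree induction: the agnostic setting. \emph{ICML}, 2020. arXiv:2006.00743.
\bibitem[BLT22]{BLT22} G.~Blanc, J.~Lange and L.-Y.~Tan. Reconstructing decision trees. \emph{ICALP}, 2022. arXiv:2012.08735.
\bibitem[BH21]{BH21} N.~Bshouty and C.~Haddad-Zaknoon. On learning and testing decision tree. arXiv:2108.04587, 2021.
\bibitem[CFLS97]{CFLS97} A.~Condon, J.~Feigenbaum, C.~Lund and P.~Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.}, 1997.
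\bibitem[DLM+07]{DLM07} I.~Diakonikolas, H.~Lee, K.~Matulef, K.~Onak, R.~Rubinfeld, R.~Servedio and A.~Wan. Testing for concise representations. \emph{FOCS}, 2007.
\bibitem[Din07]{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem[DR06]{DR06} I.~Dinur and O.~Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. \emph{SIAM J. Comput.}, 2006.
\bibitem[HJLT96]{HJLT96} T.~Hancock, T.~Jiang, M.~Li and J.~Tromp. Lower bounds on learning decision lists and trees. \emph{Inform. and Comput.}, 1996.
\bibitem[JKRS09]{JKRS09} A.~Juma, V.~Kabanets, C.~Rackoff and A.~Shpilka. The black-box query complexity of polynomial summation. \emph{Comput. Complexity}, 2009.
\bibitem[KST23a]{KST23a} C.~Koch, C.~Strassle and L.-Y.~Tan. Superpolynomial lower bounds for decision tree learning and testing. \emph{SODA}, 2023. arXiv:2210.06375.
\bibitem[KST23b]{KST23b} C.~Koch, C.~Strassle and L.-Y.~Tan. Properly learning decision trees with queries is NP-hard. \emph{FOCS}, 2023.
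\bibitem[LFKN92]{LFKN92} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 1992.
\end{thebibliography}

\end{document}
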